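# A SHORT PROOF OF THE ROBINS–VAN DER VAART THEOREM ON ADAPTIVE CONFIDENCE SETS

Claude

*Autonomous unpublished manuscript*

We give a short proof of the theorem of Robins and van der Vaart on honest confidence sets centered at an arbitrary estimator computed from independent data. It covers their sets in their models: sequence models with known variance and finite fourth moments, bounded densities, and regression with known design distribution and bounded regression and variance functions. Matching two moments reduces the last two models to the Gaussian sequence model, with no loss in the constants. Estimating a distance rather than its square makes coverage and size two halves of one inequality. The proof also gives explicit balls that are valid in finite samples.

**1. Introduction.** Suppose that the law $P_\theta$ of an observation is indexed by a sequence $\theta$ in a set $\Theta\subset\ell_2$, and let $n$ measure the amount of data. Random sets $\hat C_n$ are *honest* at level $1-\alpha$ if

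$$(1.1)\qquad \liminf_{n\to\infty}\ \inf_{\theta\in\Theta}P_\theta(\theta\in\hat C_n)\ge 1-\alpha .$$

Let $\Pi_k$ be the projection on the first $k$ coordinates, and assume that $B_k=\sup_{\theta\in\Theta}\|\theta-\Pi_k\theta\|$ is finite. Robins and van der Vaart [15] showed that, in Examples 1.1–1.3 below, an honest set can be placed around any estimator $\hat\theta\in\Theta$ computed from independent data, in such a way that

$$(1.2)\qquad \operatorname{diam}(\hat C_n)=O_{P_\theta}\Big(\frac{\bar\sigma k^{1/4}}{\sqrt n}+B_k+\|\theta-\hat\theta\|\Big),$$

uniformly in $\theta\in\Theta$. Here $k=k_n\to\infty$ is a cut-off of our choice and $\bar\sigma$ bounds the noise level. Through the last term the set inherits the adaptivity of its center.

This is the main result of [15]. It consists of their Proposition 2.1, which builds the set from an estimator of $\|\Pi_k(\theta-\hat\theta)\|^2$, and their Theorems 3.1, 3.3, 4.1 and 5.1, which analyze that estimator model by model. We prove all five statements, for the same sets and with the same constants. We keep the sample splitting and the statistics of [15], the latter adapted from Laurent [10]. The analysis changes in three places.

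(i) *Density estimation and regression reduce to the Gaussian model.* The mean squared error of the statistic depends on the data only through two moments, and it increases when noise is added. We may therefore take the data to be Gaussian with scalar covariance. This replaces the Hoeffding decompositions and the bounds on their kernels. Le Cam equivalence, which [15] sets aside as too restrictive, is not needed.

(ii) *The margin of error does not depend on the parameter.* The error in estimating a squared distance grows with the distance. This leads in [15] to an implicit set, whose diameter is bounded by solving a quadratic inequality and then absorbing cross terms. For the distance itself the margin is constant, and one inequality gives both coverage and size of a ball. One more line covers the implicit set.

(iii) *Uniform normality is read off from one formula.* The classical generating function of the noncentral chi-square law replaces the rotation, the bivariate central limit theorem and the argument on uniformity over linear combinations.

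Honest Euclidean confidence sets go back to Li [13]; see also Baraud [2] and Juditsky and Lambert-Lacroix [9]. Later versions of the method of [15] are given by Bull and Nickl [4], Giné and Nickl [7] and Belitser and Nurushev [3]. Lerasle [12] obtains finite-sample balls for densities from exponential inequalities for $U$-statistics. Aronow and Lopatto [1], who treat an unknown design, split the sample once more to obtain a decoupled statistic, and double its value to obtain an explicit radius. We need neither exponential inequalities nor a further split, and the loss $\|\theta-\hat\theta\|$ enters our bound on the radius with coefficient 1.

The ingredients are known from other contexts. The invariance of second moments used in (i) is the starting point of invariance principles for multilinear polynomials, as in [14]. We have not seen it applied to the present problem. The square root estimator in (ii) is familiar from the estimation of norms; see Lepski, Nemirovski and Spokoiny [11] and Collier, Comminges and Tsybakov [5], Theorem 8. No result of these papers is used.

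Section 2 contains the general construction, and Sections 3 and 4 verify its conditions, which completes the proof. Section 5 is a separate supplement, showing that the Sobolev rates are optimal in the Gaussian model when $\alpha<1/2$. We do not revisit the side results of [15] on estimated variances, on normal quantiles for nonnormal errors, or on lower bounds in abstract experiments.

The models are the following. In Examples 1.2 and 1.3 an independent center is obtained by halving the sample. For Gaussian sequences it is obtained by adding and subtracting an independent copy of the noise, which doubles the variance. Below, $n$ and $\sigma$ always refer to the data not used for $\hat\theta$.

EXAMPLE 1.1 (Sequence models). We observe $X_i=\theta_i+\sigma\varepsilon_i/\sqrt n$, where $\sigma=\bar\sigma$ is known and the $\varepsilon_i$ are i.i.d. with mean 0, variance 1 and known, finite moments up to order four. In the finite model $\Theta\subset\mathbb R^n$ and $k\le n$.

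EXAMPLE 1.2 (Density estimation). We observe a sample $X_1,\dots,X_n$ from a $\mu$-density $f=\sum_i\theta_ie_i$, where $(e_i)$ is an orthonormal basis of $L_2(\mu)$. We put $\sigma^2=\|f\|_\infty$ and assume a known bound $\sigma\le\bar\sigma$.

EXAMPLE 1.3 (Random regression). We observe $n$ independent copies $(X_j,Y_j)$ of $(X,Y)$, where the law $P_X$ is known and $\mathrm E(Y\mid X)=f(X)$. Here $f=\sum_i\theta_ie_i$ for an orthonormal basis $(e_i)$ of $L_2(P_X)$. We put $\sigma^2=\|f\|_\infty^2+\|\operatorname{var}(Y\mid X)\|_\infty$ and assume a known bound $\sigma\le\bar\sigma$.

**2. Construction of confidence regions.** We condition on $\hat\theta$ and treat it as a fixed point of $\Theta$. Put $d_\theta=\|\Pi_k(\theta-\hat\theta)\|$. By the triangle inequality,

$$(2.1)\qquad d_\theta\le\|\theta-\hat\theta\|\le d_\theta+2B_k,\qquad\theta\in\Theta .$$

Let $R$ be an estimator of $d_\theta^2$. We measure its error on a scale $\tau_\theta\ge0$ such that, for known $a,b>0$,

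$$(2.2)\qquad \tau_\theta^2\le a^2+b\,d_\theta^2,\qquad\theta\in\Theta .$$

Put $\rho=\sqrt{a+b}$. As $a^2\le a\rho^2$, the right side of (2.2) is at most $(a+b)(\rho\vee d_\theta)^2$, and so

$$(2.3)\qquad \tau_\theta\le\rho\,(\rho\vee d_\theta).$$

With $x_+=x\vee0$ and a critical value $z$, define the estimated distance and the radius by

$$\hat d=\sqrt{R_+},\qquad \hat r=\hat d+z\rho+2B_k .$$

PROPOSITION 2.1. *Assume* (2.2), *and let $\theta,\hat\theta\in\Theta$ and $z,M\ge1$. Then*

$$(2.4)\qquad R-d_\theta^2\ge-z\tau_\theta\quad\Longrightarrow\quad\|\theta-\hat\theta\|\le\hat r,$$

$$(2.5)\qquad R-d_\theta^2\le M\tau_\theta\quad\Longrightarrow\quad\hat r\le\|\theta-\hat\theta\|+(z+M)\rho+2B_k .$$

*In particular, if*

$$(2.6)\qquad \mathrm E_\theta(R-d_\theta^2)^2\le\tau_\theta^2,$$

*then the two conclusions hold with probability at least $1-z^{-2}$ and $1-M^{-2}$, respectively.*

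PROOF. Suppose that $|\hat d-d_\theta|>t\rho$ for some $t\ge1$. Then $\hat d+d_\theta\ge\rho\vee d_\theta$, so that by (2.3)

$$|R-d_\theta^2|\ \ge\ |\hat d-d_\theta|\,(\hat d+d_\theta)\ >\ t\tau_\theta ,$$

and $R-d_\theta^2$ has the sign of $\hat d-d_\theta$. Hence the premise of (2.4) forces $d_\theta\le\hat d+z\rho$, and that of (2.5) forces $\hat d\le d_\theta+M\rho$. Now use (2.1). The last assertion is Chebyshev's inequality. □

Thus, if (2.6) holds on $\Theta$ and $z=\alpha^{-1/2}$, the ball of radius $\hat r$ around $\hat\theta$ has coverage at least $1-\alpha$ at the given sample size. We shall find that $\rho$ is a constant times $\bar\sigma k^{1/4}/\sqrt n$, so this ball satisfies (1.2).

The set used in [15] is

$$\hat C_n=\Big\{\theta\in\Theta:\ \|\theta-\hat\theta\|\le\sqrt{(R+z\tau_\theta)_+}+2B_k\Big\}.$$

In the next statement $z$ is a fixed real number, and all other quantities may depend on $n$. The proof is pointwise in the data, so the probabilities may be conditional on $\hat\theta$ or unconditional.

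COROLLARY 2.1. *Assume* (2.2) *and $\hat\theta\in\Theta$. Suppose that, for every $M_n\to\infty$,*

$$(2.7)\qquad \limsup_{n\to\infty}\sup_{\theta\in\Theta}P_\theta(R-d_\theta^2<-z\tau_\theta)\le\alpha,\qquad \sup_{\theta\in\Theta}P_\theta(R-d_\theta^2>M_n\tau_\theta)\to0 .$$

*Then $\hat C_n$ satisfies* (1.1) *and, for every $M_n\to\infty$,*

$$\sup_{\theta\in\Theta}P_\theta\Big(\operatorname{diam}(\hat C_n)\ge M_n\big[\rho+B_k+\|\theta-\hat\theta\|\big]\Big)\to0 .$$

PROOF. If $d_\theta^2\le R+z\tau_\theta$, then $\theta\in\hat C_n$ by (2.1). This gives honesty.

For the diameter we may increase $z$, so let $z\ge1$. A point $\vartheta\in\Theta$ at distance $y>\hat r+2B_k$ from $\hat\theta$ has $\tau_\vartheta\le\rho y$ by (2.3). It lies outside $\hat C_n$, because

$$(y-2B_k)^2\ge y(y-4B_k)>y(\hat d+z\rho)\ge R_++z\tau_\vartheta .$$

Hence $\operatorname{diam}(\hat C_n)\le2\hat r+4B_k$. Apply (2.5) with $M=\sqrt{M_n}$. □

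Condition (2.6) on $\Theta$ implies (2.7) with $z=\alpha^{-1/2}$. Proposition 2.1 of [15] is the case of the corollary in which

$$(2.8)\qquad \tau_\theta^2=\frac{2k\sigma^4}{n^2}+\frac{4\sigma^2d_\theta^2}{n},$$

where $\sigma\le\bar\sigma$ may depend on $\theta$. Indeed, this scale satisfies (2.2) with

$$(2.9)\qquad a=\frac{2\bar\sigma^2\sqrt k}{n},\qquad b=2a,\qquad \rho=\frac{\sqrt6\,\bar\sigma k^{1/4}}{\sqrt n}.$$

The same values serve if $n\ge2$ and $n^2$ is replaced by $n(n-1)$ in (2.8).

EXAMPLE 2.1 (Rates). For $\Theta=\mathbb R^n$ take $k=n$. Then $B_k=0$, and (1.2) is of order $n^{-1/4}+\|\theta-\hat\theta\|$.

Next let $\Theta$ lie in the ellipsoid $S(\beta,L)=\{\theta:\sum_i i^{2\beta}\theta_i^2\le L^2\}$, where $\beta>0$. Then $B_k\le Lk^{-\beta}$, and $k=\lceil n^{1/(2\beta+1/2)}\rceil$ makes $\rho+B_k$ of order $n^{-\beta/(2\beta+1/2)}$. Suppose that the center is adaptive, in the sense that it attains the rate $n^{-\gamma/(2\gamma+1)}$ uniformly on each submodel $\Theta\cap S(\gamma,K)$ with $\gamma\ge\beta$. Then on each of these submodels the diameter is uniformly $O_{P_\theta}(r_n)$, for

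$$(2.10)\qquad r_n=n^{-\gamma/(2\gamma+1)}\vee n^{-\beta/(2\beta+1/2)} .$$

**3. Sequence models.** In Example 1.1 take

$$(3.1)\qquad R=\sum_{i=1}^k(X_i-\hat\theta_i)^2-\frac{k\sigma^2}{n}.$$

Define $\delta\in\mathbb R^k$ by $\delta_i=\sqrt n(\theta_i-\hat\theta_i)/\sigma$. Then

$$(3.2)\qquad W:=\frac{n}{\sigma^2}(R-d_\theta^2)=\sum_{i=1}^k(\varepsilon_i^2-1+2\delta_i\varepsilon_i)$$

is a sum of independent centered variables.

3.1. *Normal distributions.* For normal errors $W$ has variance $v=2k+4\|\delta\|^2$. So (2.6) holds with equality for the scale (2.8), and this already proves (1.1) and (1.2). The following theorem, which is Theorem 3.1 of [15], shows that (2.7) also holds with the normal quantile $z=\Phi^{-1}(1-\alpha)$.

THEOREM 3.1. *Let the errors be normal, let $\tau_\theta$ be given by* (2.8), *and let $k=k_n\to\infty$. Then*

$$\sup_{\theta,\hat\theta\in\ell_2}\ \sup_{x\in\mathbb R}\Big|P_\theta\Big(\frac{R-d_\theta^2}{\tau_\theta}\le x\Big)-\Phi(x)\Big|\to0 .$$

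PROOF. The standardized variable is $W/\sqrt v$. Completing the square in the Gaussian integral gives, for $|s|\le1/4$,

$$\log\mathrm Ee^{sW}=k\Big(-\frac12\log(1-2s)-s\Big)+\frac{2\|\delta\|^2s^2}{1-2s}=\frac{vs^2}{2}\big(1+O(|s|)\big),$$

with an absolute constant in the remainder. Put $s=t/\sqrt v$. As $v\ge2k_n$, we obtain $\mathrm Ee^{tW/\sqrt v}\to e^{t^2/2}$ for every real $t$, along every sequence of pairs $(\theta,\hat\theta)$. Pointwise convergence of moment generating functions implies convergence in distribution [6], and the distribution functions converge uniformly because $\Phi$ is continuous. Since the sequence of pairs was arbitrary, the supremum tends to zero. □

3.2. *Nonnormal distributions.* For general errors let $\tau_\theta^2=\operatorname{var}_\theta R$. By (3.2), condition (2.6) holds with equality, and Chebyshev's inequality gives Theorem 3.3 of [15]. Applying $(x+y)^2\le2x^2+2y^2$ to the terms of (3.2), we find

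$$\tau_\theta^2\le\frac{2k\sigma^4\,\mathrm E\varepsilon_1^4}{n^2}+\frac{8\sigma^2d_\theta^2}{n}.$$

Thus (2.2) holds with $\rho=c\,\sigma k^{1/4}/\sqrt n$, where $c$ depends only on $\mathrm E\varepsilon_1^4$.

**4. Density estimation and random regression.** We treat Examples 1.2 and 1.3 together, by setting $Y_j=1$ in the first. For $n\ge2$ define

$$(4.1)\qquad R=\frac1{n(n-1)}\sum_{j\ne l}\langle Z_j,Z_l\rangle ,$$

where $Z_j=(Y_je_i(X_j)-\hat\theta_i)_{i\le k}$. These vectors have mean $\Pi_k(\theta-\hat\theta)$, which has norm $d_\theta$. By orthonormality of the basis, for $u\in\mathbb R^k$,

$$(4.2)\qquad \operatorname{var}\langle u,Z_j\rangle\le\mathrm E\Big[Y_j^2\Big(\sum_{i\le k}u_ie_i(X_j)\Big)^2\Big]\le\sigma^2\|u\|^2 .$$

Here we used $f\le\sigma^2$ for densities and $\mathrm E(Y^2\mid X)\le\sigma^2$ for regression. Nothing else about the models is needed, because under (4.2) Gaussian data are least favorable.

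THEOREM 4.1. *Let $n\ge2$, and let $Z_1,\dots,Z_n$ be independent random vectors in $\mathbb R^k$ with mean $m$ and covariance matrices at most $\sigma^2I$. Then the statistic* (4.1) *satisfies*

$$(4.3)\qquad \mathrm E\big(R-\|m\|^2\big)^2\le\frac{2k\sigma^4}{n(n-1)}+\frac{4\sigma^2\|m\|^2}{n},$$

*with equality if the $Z_j$ are $N_k(m,\sigma^2I)$.*

PROOF. Add to each $Z_j$ an independent centered normal vector with covariance $\sigma^2I-\operatorname{cov}Z_j$. Since $R$ is linear in each pairwise product and affine in each $Z_j$, the old statistic is the conditional expectation of the new one given the old data. By Jensen's inequality, the left side of (4.3) does not decrease.

Moreover, $(R-\|m\|^2)^2$ is a polynomial of degree at most two in each $Z_j$. By independence its expectation depends only on the means and covariances, which are now $m$ and $\sigma^2I$. We may therefore assume that the $Z_j$ are $N_k(m,\sigma^2I)$.

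With $\bar Z$ the sample mean,

$$R=\Big(\|\bar Z\|^2-\frac{k\sigma^2}{n}\Big)-\frac{\sum_j\|Z_j-\bar Z\|^2-k(n-1)\sigma^2}{n(n-1)} .$$

As $\bar Z$ is $N_k(m,\sigma^2I/n)$, the first term is the Gaussian statistic (3.1). It has mean $\|m\|^2$ and variance (2.8), with $d_\theta=\|m\|$. The residual sum of squares of a normal sample is independent of $\bar Z$ and distributed as $\sigma^2\chi^2_{k(n-1)}$. So the second term is centered and adds $2k\sigma^4/(n^2(n-1))$ to the variance. The total is the right side of (4.3). □

For $\|m\|=d_\theta$ and the values of $\sigma^2$ in Examples 1.2 and 1.3, inequality (4.3) is exactly the assertion of Theorems 4.1 and 5.1 of [15]. Take $\tau_\theta^2$ to be its right side, with $\bar\sigma$ in place of $\sigma$ if the latter is not a known function of $\theta$. Then (2.6) holds, and so does (2.2) with the values (2.9). Section 2 now gives (1.1) and (1.2), both for the ball and for $\hat C_n$. This completes the proof in all three models.

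**5. Lower bounds.** In [15] the optimality of (2.10) is deduced from known minimax rates for testing and estimation. To keep the account self-contained we verify it directly in the Gaussian model. Both arguments are standard. The first resamples from a posterior distribution, and the second is the mixture argument of Ingster [8], used for confidence balls in [2].

LEMMA 5.1. *Consider the infinite Gaussian sequence model with $\Theta=S(\beta,L)$. Let $\gamma\ge\beta>0$, $0<K\le L$, $\alpha<1/2$ and $\eta>0$. There is $c>0$ such that any sets $C_n$ that have measurable diameter and satisfy* (1.1) *obey*

$$\liminf_{n\to\infty}\ \sup_{\theta\in S(\gamma,K)}P_\theta\big(\operatorname{diam}(C_n)\ge c\,r_n\big)\ge1-2\alpha-\eta .$$

PROOF. It suffices to treat the two rates in (2.10) separately. Draw $\theta$ uniformly from the vertices of the cube with coordinates $\pm h\sigma/\sqrt n$ for $i\le k$ and $0$ for $i>k$. Given $\theta$, draw the data $X$ from $P_\theta$.

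First let $h=1$ and $k=\lfloor(nK^2/\sigma^2)^{1/(2\gamma+1)}\rfloor$, so that the cube lies in $S(\gamma,K)$. Draw $\theta'$ from the posterior, independently of $\theta$ given $X$. Then $(\theta',X)$ has the law of $(\theta,X)$, so $C_n$ contains both points with probability at least $1-2\alpha-o(1)$. The events $\{\theta_i\ne\theta_i'\}$, $i\le k$, are independent, with a common probability $p>0$ that does not depend on $n$. Hence $\|\theta-\theta'\|^2\ge2p\sigma^2k/n$ with probability tending to 1. This gives the first rate.

Next let $k=\lfloor(nL^2/\sigma^2)^{1/(2\beta+1/2)}\rfloor$ and $h=\kappa k^{-1/4}$ with $0<\kappa\le1$, so that the cube lies in $\Theta$. The marginal law $Q$ of $X$ satisfies

$$\mathrm E_0\Big(\frac{dQ}{dP_0}\Big)^2=\big(e^{-h^2}\,\mathrm E\cosh^2(h\varepsilon_1)\big)^k=(\cosh h^2)^k\le e^{\kappa^4/2}.$$

By the Cauchy–Schwarz inequality, $Q$ and $P_0$ differ by at most $\eta$ on every event if $\kappa$ is small. Under $Q$ the set $C_n$ contains a vertex with probability at least $1-\alpha-o(1)$. So under $P_0$ it contains both a vertex and $0$ with probability at least $1-2\alpha-\eta-o(1)$. Every vertex has norm $\kappa\sigma k^{1/4}/\sqrt n$, and $0\in S(\gamma,K)$. This gives the second rate. □
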